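# Exponential Lower Bounds for the Sensitivity Analysis of Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

We give limits on three tools of sensitivity analysis: the gradient of a Wardrop equilibrium, its approximation by the logit model, and formulas for a subgradient. All networks are acyclic and have one origin-destination (OD) pair, fixed demand, and a scalar toll parameter. We construct planar networks with $n$ links, affine or BPR costs, and polynomially bounded coefficients and coefficient ratios, in which the derivative of the revenue is positive on 99% of a toll interval, although every increase of at least $2^{-\Omega(n)}$ within it loses revenue. For affine costs, we show that the dispersion parameter needed to approximate the gradient in mean square is $2^{\Theta(n)}$ in the worst case. Both lower bounds persist, with a power of $n$ in the exponent, when every link has the same travel time $1+v$. Finally, for affine costs the gradient is given by a bounded number of matrix operations, whereas a formula for a subgradient needs $\Omega(\sqrt{n/\log n})$ operations on matrices of polynomial order.

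*Key words:* traffic equilibrium; sensitivity analysis; stochastic user equilibrium; subgradient; lower bound

## Introduction

Patriksson (2004) characterizes when a traffic equilibrium has a gradient and obtains it from a linear system. His Theorem 12 identifies it as the limit of the logit gradient as the dispersion parameter $\theta$ grows, but gives no rate. His Theorem 17 produces a subgradient under regularity conditions, and he leaves open whether an explicit formula exists under weaker ones. This paper asks how far these results can be strengthened. One construction gives three answers.

First, the gradient need not describe any but exponentially small changes, even at a typical toll. In a network of $12k+6$ links with affine or BPR costs, the gradient at most tolls says that the tolled flow hardly reacts. Over every step much longer than $2^{-k}$, that flow falls at nearly unit rate. The same happens in a network of polynomially many (in $k$) identical affine links, so the topology alone can cause the effect.

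Second, the logit limit can be exponentially slow. For affine costs, suppose that the equilibrium has $N$ affine pieces. We bound the mean square error of the logit gradient by $N/\theta$, up to logarithmic factors and factors polynomial in the data. We then attain this bound, up to such factors, with $N=2^{\Omega(n)}$. The logit *flows* are accurate already for polynomial $\theta$.

Third, the question on subgradients has a negative answer if an explicit formula means a bounded number of matrix operations, including pseudoinverses and sign tests, on matrices of subexponential order. This holds for affine costs with the equilibrium given, and it uses no complexity assumption. It does not exclude recipes that call a solver for inequality-constrained problems.

Section 1 states the model, and §2 reviews earlier work. The construction is in §3. Sections 4, 5, and 6 apply it to gradients, logit gradients, and subgradients, and §7 lists what remains open.

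## 1. The Equilibrium Model

The network is acyclic and may have parallel links. It has one OD pair, with demand $D>0$, and $n$ links, each lying on some route. Link $l$ has the cost

$$t_l(\rho,v_l)=a_l+\tau_l\rho+b_l\varphi(v_l),\qquad \varphi(v)=v^\alpha,\quad \alpha\ge1,\quad b_l>0,$$

where $\rho\in\mathbb R$. Thus $\alpha=1$ gives affine costs and $\alpha=4$ gives BPR costs. We call $a_l$ the free-flow time.

The feasible link flows are the nonnegative solutions of the conservation equations. The equilibrium $v(\rho)$ is the unique feasible flow with

$$t(\rho,v)^{\mathrm T}(w-v)\ge0\quad\text{for all feasible }w. \tag{1}$$

The logit equilibrium $v^\theta(\rho)$ of Fisk (1980) has route flows $h_r$ proportional to $\exp(-\theta c_r)$, where $c_r$ is the route cost at $v^\theta$. For affine costs it is unique and smooth in $\rho$.

A *potential shift* adds $\nu_j-\nu_i$ to the cost of each link $(i,j)$. It changes all route costs equally, so it affects neither equilibrium. Since the network is acyclic, a shift can make all free-flow times positive. We therefore ignore their signs during constructions.

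For affine costs, write $B=\operatorname{diag}(b_l)$, $\|x\|_B^2=x^{\mathrm T}Bx$, $\|x\|_*^2=x^{\mathrm T}B^{-1}x$, and $\bar b=\sum_l b_l$. Part (a) below is standard.

**Lemma 1 (Affine Costs).** *Let $\alpha=1$, and let $I$ be a compact interval.*

(a) *The flow $v$ is continuous and has $N\le2^n$ maximal affine pieces on $I$. Inside a piece, $v'$ minimizes $\tau^{\mathrm T}x+\frac12\|x\|_B^2$ over the circulations $x$ on the support of $v$. In particular, $\|v'\|_B^2=-\tau^{\mathrm T}v'$.*

(b) *If $w:I\to\mathbb R^n$ is Lipschitz and $\|w'\|_B^2\le-\tau^{\mathrm T}w'$ almost everywhere, then*

$$\int_I\|w'-v'\|_B^2\,d\rho\le2N\|\tau\|_*\max_I\|w-v\|_B .$$

*Proof.* (a) The flow $v(\rho)$ minimizes the strongly convex function $(a+\rho\tau)^{\mathrm T}v+\frac12\|v\|_B^2$, so it is continuous. If its support is $A$, it also minimizes this function over the affine space of signed flows that vanish outside $A$. That minimizer is affine in $\rho$ and has the stated derivative. For fixed $A$, the optimality conditions are linear equations and inequalities in $\rho$, the flows, and the node prices. Hence each support occurs on an interval.

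(b) On a piece,

$$\|w'-v'\|_B^2=\|w'\|_B^2-\|v'\|_B^2-2(Bv')^{\mathrm T}(w'-v')\le-(\tau+2Bv')^{\mathrm T}(w'-v').$$

The vector $\tau+2Bv'$ is constant there, and $\|\tau+2Bv'\|_*=\|\tau\|_*$ by (a). Integrate over each piece and add. □

## 2. An Overview of Earlier Work

### 2.1. Sensitivity and Smoothing

Josefsson and Patriksson (2007) and Lu (2008) extend the existence theory for derivatives of traffic equilibria. Wang et al. (2026) show that the demands at which equilibrium costs are nondifferentiable form a null set. Such results do not say over what range a derivative is informative.

Jiang et al. (2024) prove pointwise convergence of gradients under barrier smoothing, and observe that it cannot be uniform near a kink. For this reason we measure errors on average over the parameter. We know of no earlier matching bounds for logit gradients.

### 2.2. Networks with Many Breakpoints

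Zadeh (1973) gives capacitated linear-cost networks whose marginal cost is a staircase with exponentially many steps; see also Disser and Skutella (2019). Klimm and Warode (2019) obtain exponentially many equilibrium supports in nested Braess networks with affine costs. These constructions use coefficients spanning exponential ranges. Moreover, a count of pieces alone does not give our results, because the pieces may cluster or the jumps may be small.

The doubling in §3 follows Zadeh's pattern, and our valve is the Braess network. The new point is that the staircase survives without capacities when the congestion coefficients differ by a factor of only $O(n^2)$. The resulting distortion is exponentially larger than one step, so a continuity argument would not suffice. A second new step removes the numerical data altogether.

### 2.3. The Cost of a Subgradient

Bolte et al. (2022) show that finding two distinct subgradients of a ReLU program is NP-hard. Our bound is unconditional and concerns finding any one. The idea of turning many parametric breakpoints into a lower bound on sequential computation is due to Mulmuley (1999). What we add is a family in which the freedom to choose among subgradients is of no help.

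## 3. A Staircase Network

In this section there are no tolls. The constants $C,C_0,C_1$ depend only on $\alpha$.

### 3.1. The Valve

Let $0<\varepsilon<1$ and $c\in[6,7.5]$. A *valve with knee $c$* has entry node 1, exit node 4, and five links:

- the links $(1,2)$ and $(3,4)$, with cost $\varphi/\varepsilon$;
- the links $(1,3)$ and $(2,4)$, with cost $\gamma+\varepsilon\varphi$, where $\gamma=(1/\varepsilon-\varepsilon)\varphi(c/2)$;
- the *bridge* $(2,3)$, with cost $\varepsilon\varphi$.

**Lemma 2 (The Valve).** *The equilibrium cost $\psi(y)$ of a through flow $y\in[5.5,9]$ is continuous and at least $\gamma$. It and the link flows are $C^1$ on $[5.5,c]$ and on $[c,9]$, with*

$$0\le\psi'\le C\varepsilon\ \text{ on }[5.5,c],\qquad \psi'\ge\frac1{C\varepsilon}\ \text{ on }[c,9].$$

*Every link except the bridge carries at least $3/2$.*

*Proof.* Put the flows $w$, $y-w$, and $2w-y$ on the three groups of links. Each outer route costs $\varphi(w)/\varepsilon+\gamma+\varepsilon\varphi(y-w)$. The route over the bridge exceeds this by

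$$F(w,y)=\varphi(w)/\varepsilon+\varepsilon\varphi(2w-y)-\gamma-\varepsilon\varphi(y-w).$$

Note that $F(y/2,y)$ has the sign of $y-c$.

For $y\ge c$, the choice $w=y/2$ is therefore the equilibrium, and $\psi(y)=\gamma+(1/\varepsilon+\varepsilon)\varphi(y/2)$.

For $y\le c$, we have $F(y/2,y)\le0<F(y,y)$ and $F_w>0$. The root $w(y)\in[y/2,y)$ is the equilibrium, and

$$w'=\frac{\varepsilon\varphi'(2w-y)+\varepsilon\varphi'(y-w)}{\varphi'(w)/\varepsilon+2\varepsilon\varphi'(2w-y)+\varepsilon\varphi'(y-w)}\in[0,1].$$

Hence $\psi'=\varphi'(w)w'/\varepsilon+\varepsilon\varphi'(y-w)(1-w')$ lies in $[0,3\varepsilon\varphi'(9)]$. Finally, $w\le w(c)=c/2$, so $y-w\ge7/4$. □

### 3.2. Folding

Fix $k\ge1$, and put $\omega=2^{-k}$. Divide $[0,2]$ into *cells* of length $\omega$. Label them as *treads* (T) and *risers* (R) in the repeating pattern TRRT. Each of the $2^k$ *blocks* $[2i\omega,(2i+2)\omega]$ consists of one tread and one riser.

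**Proposition 3 (The Staircase).** *Let $0<\eta\le1/4$ and $1/\varepsilon=\lceil C_0k/\eta\rceil$, with $C_0$ sufficiently large. There is a network $G_k$ with $12k+5$ links, $b_l\in\{\varepsilon,1/\varepsilon\}$, and $a_l\ge0$, which stays planar when a link is added between its terminals. It has a continuous family of equilibria, indexed by $u\in[0,2]$, with demand $g(u)$ and OD cost $\pi(u)$, such that the following hold.*

(a) *The link flows, $g$, and $\pi$ are $C^1$ on each cell. Further, $g(0)=6-\omega$, and*

$$g',\pi'\ge0,\qquad g'+\pi'\le1+\eta,\qquad g'\ge1\text{ on treads},\qquad\pi'\ge1\text{ on risers}.$$

*In particular, each of $g$ and $\pi$ increases by at most $1+2\eta\le3/2$ in total.*

(b) *Every route has a free-flow time of at most $\pi(2)$, and $\pi(2)=O(k^2/\eta)$.*

(c) *Outside a fixed set of links containing no undirected cycle, every link carries at least $3/2$ for all $u$.*

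*Proof.* We construct $G_j$, for $j=0,\dots,k$, with equilibria indexed by $[0,2^{j+1}\omega]$. They will satisfy (a) with the bound $g'+\pi'\le(1+C_1\varepsilon)^{j+1}$. We take $C_0$ so large that $(1+C_1\varepsilon)^{k+1}\le1+\eta$ and that $\varepsilon$ is small enough for the estimates below.

Let $G_0$ be the valve with knee 6. On $[0,\omega]$, set $g=6-\omega+u$ and $\pi=\psi(g)$. On $[\omega,2\omega]$, set $\pi=\psi(6)+u-\omega$ and $g=\psi^{-1}(\pi)$. Lemma 2 gives the required bounds.

Suppose that $G_j$ has been constructed, with origin $p$, destination $q$, and index interval $[0,L]$. Then $c:=g(L)\in[6,7.5]$. Add a new origin $\hat p$ and a new destination $\hat q$. Join $\hat p$ to $p$, and $q$ to $\hat q$, by valves with knee $c$. Add the *cross links* $(\hat p,q)$ and $(p,\hat q)$, with cost $\beta+\varepsilon\varphi$, where

$$\beta=\psi(c)+\pi(L).$$

This is $G_{j+1}$. It has twelve more links, and it inherits acyclicity and the planarity property.

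Put $G_j$ in its state $u$, and let each cross link carry $z\ge0$. Each valve then carries $y=g(u)+z$, and the demand is $g(u)+2z$. Route the flow in each valve at equilibrium. The least cost through $G_j$ exceeds the least cost through either cross link by

$$H(y,u)=\psi(y)+\pi(u)-\beta-\varepsilon\varphi(y-g(u)).$$

*First half.* If $z=0$, then $H\le0$, so we have an equilibrium. For $u\in[0,L]$, it gives

$$\hat g(u)=g(u),\qquad\hat\pi(u)=\pi(u)+2\psi(g(u)). \tag{2}$$

*Second half.* For $u\in[0,L]$, we have $-2\le H(c,u)\le0$. On $[c,c+1]$ we have $H_y\ge1/(2C\varepsilon)\ge2$. Thus $H(\cdot,u)$ has a unique root $y(u)\in[c,c+1]$, and $y(L)=c$. The root defines another equilibrium, which we index by $2L-u$:

$$\hat g(2L-u)=2y(u)-g(u),\qquad\hat\pi(2L-u)=2\beta+2\varepsilon\varphi(z)-\pi(u).$$

The two halves agree at $L$. Implicit differentiation gives

$$-y'=\frac{\pi'+\varepsilon\varphi'(z)g'}{H_y}\in[0,\,2C\varepsilon(g'+\pi')],$$

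and

$$\hat g'(2L-u)=g'-2y',\qquad\hat\pi'(2L-u)=\pi'+2\varepsilon\varphi'(z)(g'-y'), \tag{3}$$

with the right-hand sides evaluated at $u$.

In both (2) and (3), each new derivative exceeds the old one by an amount between $0$ and $\frac12C_1\varepsilon(g'+\pi')$, for a suitable $C_1$. Reflection about $L$ preserves the cell labels. This completes the induction for (a).

For (b), a route of a valve has a free-flow time of at most $\gamma\le\psi(c)$. By induction, a route of $G_{j+1}$ has a free-flow time of at most $2\psi(c)+\pi(L)=\hat\pi(L)\le\hat\pi(2L)$. Each level adds $O(1/\varepsilon)$ to $\pi(0)$, so $\pi(2)=O(k/\varepsilon)$.

For (c), take the bridges and the cross links. The cross links form two disjoint undirected paths through the terminals of the $G_j$. The bridges are disjoint from these paths and from each other. Lemma 2 covers all other links. □

## 4. Gradients of Traffic Equilibria

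### 4.1. The Main Example

Add to $G_k$ a *bypass*, link 0, from the origin to the destination, with cost $a_0+\rho+b_0\varphi(v_0)$. Let $D=9$. The state $u$, together with $v_0=9-g(u)\ge3/2$, is the equilibrium for the toll

$$\rho=T(u):=\pi(u)-a_0-b_0\varphi(9-g(u)).$$

Choose $a_0$ so that $T(0)=4$. On each cell,

$$T'=\pi'+b_0\varphi'(9-g)g'>0,\qquad v_0'(T(u))=-g'(u)/T'(u). \tag{4}$$

The risers have total length 1, so $T(2)\ge5$. These states therefore cover the tolls in $I:=[4,5]$, and $v$ is differentiable at all but finitely many of them. We denote this network by $\mathcal N(k,\eta,b_0)$.

**Theorem 4 (A Misleading Gradient).** *Fix $\alpha\ge1$, and let $k\ge2$ and $0<\delta\le1/10$. There is a planar network with $12k+6$ links and one tolled link, in which $b_l$ and $1/b_l$ are $O(k/\delta)$ and $1\le a_l\le O(k^2/\delta)$, such that on $I=[4,5]$:*

(a) *$3/2\le v_0\le7/2$, and $|v_0'|\le\delta$ outside a set of measure at most $\delta$;*

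(b) *for all $\rho_1<\rho_2$,*

$$|v_0(\rho_2)-v_0(\rho_1)+(\rho_2-\rho_1)|\le\delta(\rho_2-\rho_1)+2^{2-k};$$

(c) *the revenue $\rho v_0(\rho)$ has a derivative of at least 1 outside a set of measure at most $\delta$, but every toll increase of at least $2^{8-k}$ reduces it.*

*Proof.* Take $\mathcal N(k,\eta,\varepsilon)$ with $\eta=\delta/4$. A potential shift of size $O(k)$ makes all $a_l\ge1$. For large $C_0$, Proposition 3 and (4) give

$$1\le T'\le1+2\eta,\quad0\le g'\le\eta\quad\text{on risers},$$

$$0<T'\le2\eta,\quad1\le g'\le1+\eta\quad\text{on treads}.$$

The images of the treads have total measure at most $\delta/2$. On the images of the risers, $|v_0'|\le\delta/4$. Also, $v_0=9-g\in[1.95,3.25]$. This proves (a).

Let $\chi$ equal $1$ on risers and $-1$ on treads. Then $|T'-g'-\chi|\le2\eta$, and the integral of $\chi$ over any interval is at most $2\omega$ in absolute value. Over an interval of length $\Delta u$, the increments therefore satisfy

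$$|\Delta T-\Delta g|\le2\omega+2\eta\Delta u,\qquad\Delta T\ge\Delta u/2-\omega.$$

Hence $|\Delta T-\Delta g|\le\delta\Delta T+3\omega$, which proves (b).

Outside the exceptional set, $(\rho v_0)'\ge3/2-5\delta\ge1$. If $\Delta\rho\ge2^{8-k}$, then (b) gives $\Delta v_0\le-0.9\Delta\rho+2^{2-k}<0$. The revenue changes by

$$v_0(\rho_2)\Delta\rho+\rho_1\Delta v_0\le3.5\Delta\rho+4\Delta v_0\le-0.1\Delta\rho+2^{4-k}<0.\qquad\square$$

### 4.2. Networks of Identical Links

The free-flow times above are moderate in size but finely tuned. For affine costs, the tuning can be moved into the graph.

**Lemma 5 (Removing the Data).** *Let $\alpha=1$, $b_0\in\{\varepsilon,1\}$, and $0<\zeta\le1/2$. There is a planar network with demand 9, travel time $1+v$ on every link, and toll $\sigma\rho$ on one link, whose tolled flow $\tilde v_0$ satisfies*

$$\max_I|\tilde v_0-v_0|\le\zeta,\qquad\int_I(\tilde v_0'-v_0')^2\,d\rho\le\zeta.$$

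*Here $v_0$ is the tolled flow in $\mathcal N(k,\eta,b_0)$. The integer $\sigma$ and the number of links are bounded by a polynomial in $k$, $1/\eta$, and $\log(1/\zeta)$.*

*Proof.* Let $n=12k+6$, and let $M$ be the least integer with $2^{n+1-M}\sqrt n/\varepsilon^2\le\zeta$. Put $Q=\operatorname{lcm}(1,\dots,M)$. We use the fact that $Q\ge2^M$ for $M\ge7$ (Nair 1982).

*Rounding.* Multiply all costs by $\sigma=(M+2)/\varepsilon$. The slopes become integers of size at least $M+2$. Use a potential shift to make the free-flow times zero on the forest of Proposition 3(c). Round all other free-flow times to multiples of $1/Q$, and let $\tilde v$ be the new equilibrium.

In the original units, each $a_l$ is rounded by at most $2^{-M}$. Adding the inequalities (1) for the two equilibria gives

$$\|\tilde v-v\|_B\le\|\tilde a-a\|_*\le2^{-M}\sqrt{n/\varepsilon}.$$

Since $b_l\ge\varepsilon$, every link flow changes by at most $\zeta$. By Lemma 1(a), we may take $w=\tilde v$ in Lemma 1(b). With $N\le2^n$ and $\|\tau\|_*\le\varepsilon^{-1/2}$, this gives the integral bound. All links outside the forest still carry at least 1.

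*Integer data.* The integers $Q/m$, $1\le m\le M$, have no common factor. Each rounded free-flow time can therefore be written as

$$A+\sum_{m=1}^Mj_m/m,\qquad A,j_m\in\mathbb Z,\quad0\le j_m<m.$$

Consider a bundle of $m$ parallel links, of which $j_m$ cost $1+mv$ and the others cost $mv$. For a through flow $y\ge1$, its equilibrium cost is $y+j_m/m$. Replace each link outside the forest, of slope $b$, by these $M$ bundles in series with one link of cost $A+(b-M)v$. On the bypass, this last link takes the toll. The equilibrium through flows are unchanged on $I$, and all data are now polynomially bounded integers.

*Identical links.* An integer potential shift of polynomial size gives $a\ge b$ on every link. Put $m=a-b+1$. Replace the link by a series of $b-1$ single links and $m$ bundles of $m$ parallel links, all of cost $1+v$. For every flow $y\ge0$, the equilibrium cost is

$$(b-1)(1+y)+m(1+y/m)=a+by.$$

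The tolled link had slope at least 2, so one of its single links can take the toll. All replacements preserve planarity and acyclicity. □

**Theorem 6 (Identical Links).** *For $k\ge2$ and $0<\delta\le1/10$, conclusions* (a)–(c) *of Theorem 4 hold in a planar network of $(k/\delta)^{O(1)}$ links, all with travel time $1+v$. The demand is 9, and one link has the toll $\sigma\rho$, where $\sigma\le(k/\delta)^{O(1)}$.*

*Proof.* Apply Lemma 5 to the network of Theorem 4 with $\alpha=1$ and $\zeta=\omega\delta^3/8$. The derivatives differ by more than $\delta/2$ on a set of measure at most $4\zeta/\delta^2\le\delta/2$. Flow increments change by at most $2\zeta\le\omega$. The estimates in the proof of Theorem 4 leave room for both errors in (a) and (b), and these imply (c). □

## 5. Gradients of Stochastic User Equilibria

From now on, costs are affine. Let $e_r$ be the link incidence vector of route $r$. Put $x=(v^\theta)'$, and let $m=\tau+Bx$ be the derivative of the link costs. Differentiating the logit formula gives

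$$h_r'=-\theta h_r(e_r-v^\theta/D)^{\mathrm T}m,\qquad x=-\theta Wm, \tag{5}$$

where

$$W=\frac1{2D}\sum_{r,s}h_rh_s(e_r-e_s)(e_r-e_s)^{\mathrm T}$$

is positive semidefinite.

### 5.1. A Rate of Convergence

**Theorem 7 (Upper Bound).** *Consider any network of §1 with affine costs, and put*

$$\mathcal E(\theta)=\Big(\sum_l1/b_l\Big)^{1/2}\,\frac{1+\log(1+\theta D\max_lb_l)}{\theta}.$$

*Then $\|v^\theta-v\|_B\le\mathcal E(\theta)$ for every $\rho$. If $v$ has $N$ pieces on a compact interval $I$, then*

$$\int_I\|(v^\theta)'-v'\|_B^2\,d\rho\le2N\|\tau\|_*\,\mathcal E(\theta). \tag{6}$$

*Proof.* Let $Z_i$ be the sum of $\exp(-\theta\cdot\text{cost})$ over the paths from node $i$ to the destination, with costs evaluated at $v^\theta$. A traveller at $i$ takes the link $l=(i,j)$ with probability $p_l=e^{-\theta t_l}Z_j/Z_i$. Thus $v_l^\theta/D\le p_l\le1$, and $t_l$ differs from $\theta^{-1}\log(1/p_l)$ by a potential shift.

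The vector $z=v^\theta-v$ is a circulation. By (1),

$$\theta\|z\|_B^2\le\theta\,t(\rho,v^\theta)^{\mathrm T}z=\sum_lz_l\log(1/p_l)\le\sum_{z_l>0}z_l\log(D/z_l).$$

Put $L=\log(1+\theta D\max_lb_l)$ and $S=(\sum_l1/b_l)^{1/2}$. Each term on the right is at most $Lz_l+De^{-L}$. Hence

$$\theta\|z\|_B^2\le LS\|z\|_B+nDe^{-L}.$$

Since $n\le S^2\max_lb_l$, the number $Y=\theta\|z\|_B/S$ satisfies $Y^2\le LY+1$. So $Y\le L+1$, which is the first claim.

By (5), $m^{\mathrm T}x\le0$, that is, $\|x\|_B^2\le-\tau^{\mathrm T}x$. Lemma 1(b) now gives (6). □

Suppose that $D$, $|\tau_l|$, $b_l$, and $1/b_l$ are polynomially bounded. Then a polynomial $\theta$ gives any fixed accuracy in the flows. A value $\theta=2^nn^{O(1)}$ gives any fixed mean square accuracy in the gradients on a unit interval.

### 5.2. Sharpness

**Theorem 8 (Lower Bound).** *There is an absolute constant $C$ such that the following hold for $k\ge3$ and $I=[4,5]$.*

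(a) *There is a planar affine network with $n=12k+6$ links, one tolled link, $b_l,1/b_l\le Cn$, and $1\le a_l\le Cn^2$, in which $-1\le v_0'\le0$ and $N\le2^{k+1}$ on $I$. For every $\theta>0$,*

$$\operatorname{meas}\Big\{\rho\in I:|(v_0^\theta)'-v_0'|\ge\tfrac14\Big\}\ge\frac13\min\Big\{1,\frac{2^k}{Cn\theta}\Big\}.$$

(b) *There is a planar network of at most $k^C$ links, all with travel time $1+v$, and one toll $\sigma\rho$ with $\sigma\le k^C$, in which $|(v_0^\theta)'-v_0'|\ge1/5$ on at least a quarter of $I$ whenever $\theta\le2^k/k^C$.*

*Proof.* We first bound the variation of the logit gradient in any affine network. By (5),

$$(B^{-1}+\theta W)m=B^{-1}\tau. \tag{7}$$

Thus $0\le\theta m^{\mathrm T}Wm=m^{\mathrm T}B^{-1}\tau-\|m\|_*^2$. It follows that $\|m\|_*\le\|\tau\|_*$ and $\theta m^{\mathrm T}Wm\le\|\tau\|_*^2/4$.

Differentiating (7) and multiplying by $m^{\mathrm T}$ gives

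$$\tau^{\mathrm T}x'=\tau^{\mathrm T}B^{-1}m'=-\theta m^{\mathrm T}W'm.$$

By (5), $|h_r'|\le\theta\|m\|_1h_r$, so $|m^{\mathrm T}W'm|\le2\theta\|m\|_1m^{\mathrm T}Wm$. Since $\|m\|_1\le\bar b^{1/2}\|m\|_*$, we obtain

$$|\tau^{\mathrm T}x'|\le\tfrac12\theta\,\bar b^{1/2}\|\tau\|_*^3. \tag{8}$$

(a) Take $\mathcal N(k,1/8,1)$, with a potential shift as before. Now $T'=g'+\pi'\in[1,9/8]$. By (4), $v_0'\in[-1,-8/9]$ on the images of treads, and $v_0'\in[-1/8,0]$ on the images of risers. On the image of a cell, $v$ is both $C^1$ and piecewise affine, hence affine. This gives $N\le2^{k+1}$.

The interval $I$ contains the images of at least $\lfloor4\cdot2^k/9\rfloor\ge2^k/3$ blocks. Let $\bar\rho$ be the image of the midpoint of one of them. Let $f$ be any function with Lipschitz constant $K$, and let $0<s<\min\{\omega,1/(8K)\}$. The values of $v_0'$ at $\bar\rho\pm s$ differ by at least $3/4$, while those of $f$ differ by at most $1/4$. So $|f-v_0'|\ge1/4$ at one of the two points. Adding over the blocks gives

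$$\operatorname{meas}\{\rho\in I:|f-v_0'|\ge1/4\}\ge\tfrac13\min\{1,2^k/(8K)\}. \tag{9}$$

Here $\|\tau\|_*=1$ and $\bar b=O(n^2)$. By (8), we may take $f=(v_0^\theta)'$ and $K=O(n\theta)$.

(b) Apply Lemma 5 to the network in (a), with $\zeta=1/4800$. By (8), the logit derivative $f$ of the new tolled flow has Lipschitz constant $k^{O(1)}\theta$. For the stated values of $\theta$, the set in (9) therefore has measure at least $1/3$. The two deterministic derivatives differ by more than $1/20$ on a set of measure at most $400\zeta=1/12$. □

In the network of (a), for $\theta\ge1$, the integral in (6) is

$$\Omega\big(\min\{1,N/(n\theta)\}\big)\qquad\text{and}\qquad O\big(nN\log(n\theta)/\theta\big).$$

The dependence on $N/\theta$ in Theorem 7 is thus sharp up to polynomial and logarithmic factors. Inequality (9) also applies to every other smoothing whose derivative has a subexponential Lipschitz constant.

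### 5.3. Random Free-Flow Times

Independent noise on every link removes the exponential factor. Brunsch et al. (2015) prove an analogous statement for linear minimum cost flows.

**Proposition 9 (Random Data).** *In an affine network, let the $a_l$ be independent, with densities at most $\kappa$. On a compact interval $I$,*

$$\mathbb E N\le1+\kappa|I|\,\bar b\,\|\tau\|_*\sum_lb_l^{-1/2}.$$

*Hence* (6) *holds in expectation with this quantity in place of $N$.*

*Proof.* At each breakpoint, some link has zero flow and has positive flow immediately to one side. Also, $|v_l'|\le\|\tau\|_*b_l^{-1/2}$ by Lemma 1(a). Therefore

$$N-1\le\sum_l\|\tau\|_*b_l^{-1/2}\liminf_{\zeta\downarrow0}\zeta^{-1}\operatorname{meas}\{\rho\in I:0<v_l<\zeta\}.$$

Fix $\rho$ and all free-flow times except $a_l$, and apply Lemma 1(a) with $a_l$ as the parameter. The derivative $x$ minimizes $x_l+\frac12\|x\|_B^2$, and the minimum equals $x_l/2\le0$.

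If $0<v_l<D$, some used route contains $l$ and another avoids it. Their difference is a circulation $z$ on the support, with $z_l=1$ and $\|z\|_B^2\le\bar b$. Testing multiples of $z$ gives $x_l\le-1/\bar b$. Consequently $\mathbb P(0<v_l<\zeta)\le\kappa\bar b\zeta$ for $\zeta<D$. Fubini's theorem and Fatou's lemma complete the proof. □

## 6. Formulas for Subgradients

With affine costs and a scalar parameter, the Clarke generalized Jacobian $\partial v(0)$ is the segment between the two one-sided derivatives. Its elements are the subgradients.

If the gradient exists, Lemma 1(a) gives it in closed form. Let $E$ be the node-link incidence matrix, and let $^+$ denote the pseudoinverse. Then

$$v'(0)=-(\Pi B\Pi)^+\tau,\qquad\Pi=\mathrm{Id}-Y^+Y,\qquad Y=E^{\mathrm T}E+\mathrm{Id}-\operatorname{sign}(\operatorname{diag}v(0)), \tag{10}$$

because $\Pi$ projects onto the circulations on the support. We show that nothing comparable produces a subgradient.

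**Definition 10 (Sign-Test Scheme).** Fix a graph. The input consists of $a$, $b$, $\tau$, $D$, and the equilibrium at $\rho=0$. A *scheme with $R$ rounds, width $P\ge1$, and degree $\Delta\ge1$* is a decision tree of depth at most $R$. Each inner node branches on the signs of at most $P$ polynomials in the input. Each leaf returns a vector of rational functions with a common denominator, which is nonzero on the inputs reaching that leaf. All polynomials, numerators, and denominators have degree at most $\Delta$.

The tree and its real coefficients may depend on the graph in any way.

**Theorem 11 (Lower Bound for One Subgradient).** *For each $k\ge1$, there is a family of affine instances on one planar graph with $n=24k+12$ links. They have polynomially bounded data and inverse slopes, share the same equilibrium at $\rho=0$, and differ only in two entries of $\tau$. Suppose that, on each of them, a scheme returns a vector within $2^{-k}/20$ of $\partial v(0)$ in the maximum norm. Then*

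$$(2P\Delta+1)^{R+1}\ge2^k.$$

*Proof.* Take $G_k$ with $\alpha=1$ and $\eta=1/8$, and let $a_l,b_l$ be its coefficients. For

$$s\in J:=[g(0)+\pi(0),\ g(2)+\pi(2)],$$

let $u$ solve $g(u)+\pi(u)=s$, and put $X(s)=g(u)$. As in Theorem 8, $J$ splits into $2^k$ blocks. Each has one part on which $X'\ge8/9$ and one on which $X'\le1/8$, both of length at least $\omega$.

Form a *stage* by giving the links of $G_k$ the costs $\rho a_l+b_lv_l$ and adding a bypass of cost $\rho s+v_0-1$. Let the demand be 1. Its equilibria near $\rho=0$ are as follows.

- For $\rho\le0$, all traffic takes the bypass. Indeed, by Proposition 3, every route of $G_k$ has $\sum a_l\le\pi(2)\le\pi(0)+3/2<s$, so its cost is at least $\rho s$.
- For $0<\rho<1/8$, the flows in $G_k$ are $\rho$ times those of the state $u$, and $v_0=1-\rho X(s)$. Both alternatives then cost $\rho\pi(u)$.

Place this stage in series with a copy in which $\rho$ is replaced by $-\rho$. A potential shift makes the costs positive near $\rho=0$. The two bypass flows have the right derivative $(-X(s),0)$ and the left derivative $(0,X(s))$. So in *every* subgradient, the second bypass component minus the first equals $X(s)$. The corresponding difference $f(s)$ of the outputs satisfies

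$$|f(s)-X(s)|\le\omega/10.$$

The input is affine in $s$. Each round splits an interval of $s$-values into at most $2P\Delta+1$ intervals, counting single points. Thus $J$ is partitioned into at most $U=(2P\Delta+1)^R$ intervals, on each of which $f$ is one rational function of degree at most $\Delta$.

At most $U$ blocks have a division point in their interior. In any other block, the mean value theorem gives a point with $f'>1/2$ and a point with $f'<1/2$. So $f'-1/2$ is not identically zero there, and it has a zero inside the block. Its numerator has degree at most $2\Delta$, so each interval contains at most $2\Delta$ such blocks. Therefore $2^k\le(2\Delta+1)U$. □

We apply the theorem to two kinds of methods.

An *active-set method* works in rounds. In each round it minimizes $\tau^{\mathrm T}x+\frac12\|x\|_B^2$ over polynomially many subspaces. It then tests the signs of polynomially many linear combinations of the resulting flow and cost changes. Finally, it returns a linear combination of polynomially many such minimizers. All subspaces and coefficients are determined by the graph and the earlier test outcomes. In our setting, the linear system (33) of Patriksson (2004), with any set of routes held at zero, is one such minimization.

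A *matrix formula of order $P$* starts from matrices whose entries are inputs or real constants. Each operation is a sum, a product, a pseudoinverse, an entrywise product, an entrywise sign, or the assembly of a matrix from available entries. All matrices have at most $P$ rows and columns. Formula (10) has order $O(n)$ and a bounded number of operations.

**Corollary 12 (No Short Formula).** *To return a subgradient on the instances of Theorem 11, even to within $2^{-k}/20$:*

(a) *an active-set method needs $\Omega(n/\log n)$ rounds;*

(b) *a matrix formula of order $P$ needs at least $\sqrt{k/\log_2(3P)}-2$ operations.*

*In particular, no formula of bounded length and order $2^{o(n)}$ always returns a subgradient.*

*Proof.* (a) The minimizer over a subspace with basis matrix $Z$ is $-Z(Z^{\mathrm T}BZ)^{-1}Z^{\mathrm T}\tau$. By Cramer's rule, it is rational of degree at most $n$. The method is therefore a scheme of polynomial width and degree.

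(b) Keep all computed entries over one common denominator. A sign operation is a round of at most $P^2$ tests. For a pseudoinverse, write $\det(\lambda\,\mathrm{Id}-AA^{\mathrm T})=\sum_{i=0}^pc_i\lambda^{p-i}$, and let $r$ be the last index with $c_r\ne0$. Then $A^+=0$ if $r=0$, and otherwise (Decell 1965)

$$A^+=-c_r^{-1}A^{\mathrm T}\sum_{i=0}^{r-1}c_i(AA^{\mathrm T})^{r-1-i}.$$

Apply this to the matrix of numerators; one round finds $r$. Every operation thus multiplies the degree bound by at most $3P$. A formula with $R$ operations is a scheme with $R$ rounds, width $P^2$, and degree $(3P)^R$. Theorem 11 gives $k\le(R+1)(R+2)\log_2(3P)$. □

On these instances, a single inequality-constrained sensitivity problem gives the right derivative, which is a subgradient. The corollary shows that its inequalities cannot be traded for a few rounds of linear algebra.

## 7. Conclusions and Further Research

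The existence of a gradient guarantees neither that it predicts changes of moderate size nor that the logit model recovers it at a moderate dispersion. Both failures occur on a large share of a toll interval, with one OD pair and identical affine links. When the gradient does not exist, its closed formula has no counterpart of bounded length and subexponential order.

Three gaps remain. For polynomially bounded data and inverse slopes, the worst-case dispersion lies between $2^{n/12}$ and $2^n$, up to polynomial factors, and the right base is unknown. For identical links we have proved only a bound of the form $2^{n^c}$, with $c>0$. Finally, Theorem 11 concerns exact subgradients or $\Theta(n)$ correct bits, with a parameter that enters many link costs. It leaves open the cost of a coarse approximation, and the case in which only the demand is perturbed.
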